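# With a Small Slack, Non-Negative pred(25) Estimation Is Feasible for an $n^{-0.3-o(1)}$ Fraction of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In software engineering, a model is often judged by pred(25), the proportion of observations that it predicts to within 25%. Maximizing this proportion is NP-hard, so it is natural to ask how many outliers a feasible algorithm can withstand. For general linear models with $n$ parameters, the tolerable fraction is about $1/n$. We show that it is much larger when the data and the coefficients are non-negative and a small slack $\delta$ is allowed. Suppose that such a model predicts, to within 25%, all observations except an arbitrary fraction $n^{-3/10}(\delta/\log 2n)^{\gamma}$, where $\gamma$ is an absolute constant. Then a randomized polynomial-time algorithm finds a non-negative model that predicts all but a fraction $\delta$ of them with relative error at most $0.25+\delta$. Without the sign condition on the coefficients, or without the slack, the task is NP-hard already for an outlier fraction $n^{-1+\varepsilon}$. Our method also lowers the approximation exponent of Red-Blue Set Cover from $1/3$ to $3/10$.

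## 1 Formulation of the Problem

**Need for estimates that survive outliers.** Suppose that a positive quantity $y$, such as the effort spent on a software project, is to be predicted from features $x_1,\ldots,x_n$ by a linear model $\sum_i c_ix_i$. The coefficients are chosen from $K$ past observations, some of which may be grossly wrong. For this reason, software engineers often judge a model by pred(25), the proportion of observations that it predicts to within 25% [7].

**The exact optimum is hard to find.** Ceberio, Kosheleva, and Kreinovich [4] proved that maximizing pred(25) is NP-hard, even when the target proportion is 90% or 99%. A user, however, would be content with less than the optimum: when an almost perfect model exists, it is enough to find a good one.

**General linear models tolerate few outliers.** Each observation confines the coefficient vector to a slab. By Helly's theorem, if the slabs have no common point, then some group of at most $n+1$ of them has none. Each such group contains an outlier, so by repeatedly discarding these groups we lose at most $n+1$ observations per outlier; see [1]. This handles an outlier fraction of order $1/n$. In Section 4 we deduce from a recent theorem of Hair and Sahai [9] that this exponent cannot be improved, unless P = NP.

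**Effort models are often non-negative.** In many effort models, the features count screens, files, or interfaces, and the coefficients are unit costs. All these numbers are non-negative. Also, the threshold 25% is a convention, and 26% would serve nearly as well. For this situation we know of no earlier guarantee that beats $1/n$ by more than a logarithmic factor.

**What is known in the Boolean case.** The Boolean counterpart of a non-negative sum is a monotone disjunction. Fitting a disjunction to data with outliers is a version of the Red-Blue Set Cover problem. Peleg [10] obtained an approximation ratio of about $n^{1/2}$. Awasthi, Blum, and Sheffet [2] reached $n^{1/3+\varepsilon}$ for the learning problem. Chlamtáč, Makarychev, and Vakilian [6] reached $n^{1/3}$, up to logarithms, for the covering problem. They also showed that its exponent is at least $1/4$ under the Dense-vs-Random conjecture. To our knowledge, $1/3$ is the best exponent obtained so far.

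Regression has an additional difficulty. A disjunction only has to cover an example, while a sum has to fall between two bounds.

**Problem.** Do non-negativity and a small slack allow a feasible algorithm to withstand substantially more outliers?

**What this paper proves.** They do. For non-negative data and coefficients and any fixed slack, an outlier fraction $n^{-3/10}$, divided by a power of $\log n$, can be handled in randomized polynomial time (Proposition 1). Nothing is assumed about the distribution of the data, their range, or the size of the outliers. The same argument gives the exponent $3/10$ in the Boolean case (Proposition 2). Neither the sign condition on the coefficients nor the slack can be dropped (Proposition 3).

**Where the ideas come from.** We explore the data by the "hair" and "backbone" steps introduced for Densest $k$-Subgraph in [3] and adapted to Min $k$-Union in [5]. In those problems, every vertex or set that is found counts as progress. Here, we can rely only on the features that the unknown model actually uses. We handle this by a procedure for spreading weights and an entropy inequality for pairs of steps.

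## 2 Main Result and Its Proof

All logarithms are binary, and $[K]=\{1,\ldots,K\}$.

**Definition 1.** *The* data *are $K$ rational tuples $(x_{1k},\ldots,x_{nk},y_k)$ with $y_k>0$. A* model *is a vector $c\in\mathbb R^n$. It* $\alpha$-hits *observation $k$ if*

$$\Big|\sum_i c_ix_{ik}-y_k\Big|\le\alpha y_k .$$

*The data are* non-negative *if all $x_{ik}\ge0$, and the model is* non-negative *if all $c_i\ge0$.*

*Comment.* In [4], the error is measured relative to the prediction. Multiplying $c$ by $1-\alpha^2$ turns that version into this one.

**Proposition 1.** *There are an absolute constant $\gamma$ and a randomized algorithm with the following properties. The input consists of non-negative data and rational numbers $\alpha\in(0,1)$ and $\delta\in(0,1/2]$. The running time is polynomial in the input length and $1/\delta$. Suppose that some non-negative model $\alpha$-hits all observations except a fraction of at most*

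$$n^{-3/10}\,(\delta/\log 2n)^{\gamma}.$$

*Then, with probability at least $3/4$, the algorithm returns a non-negative model that $(\alpha+\delta)$-hits at least $(1-\delta)K$ observations.*

The proof rests on a combinatorial lemma. For a non-negative $K\times n$ matrix $(a_{ki})$, a number $t\in[0,\infty]$, and a set $Y\subseteq[K]$, write

$$A_{ki}(t)=\min(1,a_{ki}t),\qquad A_i(t,Y)=\sum_{k\in Y}A_{ki}(t),$$

with $0\cdot\infty=0$. Informally, $A_{ki}(t)$ is the damage that feature $i$ can do to observation $k$ when its coefficient is $t$. Adding up these damages may count one outlier $n$ times. The lemma provides polynomially many sets of observations that can be written off as a whole, after which the damages can safely be added up.

**Lemma.** *There are an absolute constant $\gamma_0$ and a deterministic polynomial-time algorithm that, given a non-negative rational matrix $(a_{ki})$, an integer $M\ge1$, and a rational $C\in(0,K]$, computes a set $R_0\subseteq[K]$ and a family $\mathcal R\ni\emptyset$ of subsets of $[K]$ with the following property. Let $L=\log(4nK/C)$. Whenever $t_1,\ldots,t_n\ge0$ and $Z\subseteq[K]$ satisfy*

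$$|Z|\le C\,n^{-3/10}(ML)^{-\gamma_0},\qquad \sum_iA_i(t_i,[K]\setminus Z)\le MC,\tag{1}$$

*one can assign a set $R(i)\in\mathcal R$ to each feature $i$ so that*

$$|R_0|+\sum_{R\in\{R(1),\ldots,R(n)\}}|R|+\sum_iA_i\big(t_i,Z\setminus(R_0\cup R(i))\big)\le12L^2C.\tag{2}$$

A set assigned to several features is counted only once in (2).

**Proof of Proposition 1.**

**1°. Preparation.** Put $a_{ki}=x_{ik}/(4y_k)$. Then an $\alpha$-hit means that $\sum_ia_{ki}c_i$ lies between $(1-\alpha)/4$ and $(1+\alpha)/4<1/2$.

Let $N=\lceil5000/\delta^3\rceil$, $M=\big\lceil\lceil\log2n\rceil/\delta\big\rceil^{\gamma_1}$, and $C=K/M$, so that $L=\log(4nM)$. Choose the absolute integer constant $\gamma_1$ so large that $51N^2L^2/M\le\delta/8$. Run the algorithm of the Lemma.

Let $Z$ be the set of observations missed by the promised model. For a sufficiently large absolute $\gamma$, the first condition in (1) holds.

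The non-negative models that hit all observations outside $Z$ form a polyhedron. Let $c^*$ be one of its vertices. By Cramer's rule, its non-zero coordinates lie in $[2^{-\beta},2^\beta]$ for a polynomially bounded integer $\beta$ that can be computed from the input. Round each non-zero $c_i^*$ up to a power of two $t_i$, and let $t_i=0$ if $c_i^*=0$. For $k\notin Z$ we have $\sum_ia_{ki}t_i\le1$. Hence the second condition in (1) also holds, and there is an assignment $R(i)$ satisfying (2).

**2°. A linear program.** An *item* is a pair $j=(i,t)$, where $t\in[2^{-\beta},2^\beta]$ is a power of two. Write $A_{kj}=A_{ki}(t)$. Call $j$ *oversized for $k$* if $a_{ki}t>1$. Let $A^\circ_{kj}=0$ in this case, and $A^\circ_{kj}=A_{kj}$ otherwise.

The program has non-negative variables $p_R$, $v_{Rj}$, $z_{Rk}$, and $s_k$, where $R\in\mathcal R$. The constraints are

$$z_{Rk}\le p_R\le1,\qquad z_{Rk}\le\sum_jA^\circ_{kj}v_{Rj},\qquad \frac{1-\alpha}4-s_k\le\sum_Rz_{Rk}\le\frac{1+\alpha}4 .$$

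We minimize the following sum of non-negative terms:

$$\Phi=\sum_Rp_R|R|+\sum_R\ \sum_{k\notin R_0\cup R}\Big(\sum_jA_{kj}v_{Rj}-z_{Rk}\Big)+\sum_ks_k .$$

The following values, with all other variables zero, form a feasible solution:

- $p_R=1$ for the sets $R$ that are assigned to some feature;
- $v_{R(i),(i,t_i)}=c_i^*/t_i$ whenever $c_i^*>0$;
- $z_{Rk}=\sum_{i:R(i)=R}a_{ki}c_i^*$ for $k\notin Z$;
- $s_k=1$ for $k\in Z$.

By (2), the optimum satisfies $\Phi\le12L^2C+|Z|\le13L^2C$. We compute an optimal solution and ignore the sets with $p_R=0$.

**3°. Rounding.** Independently for each $R$, draw a binomial variable $n_R$ with $N$ trials and success probability $p_R$. Put

$$\hat v_j=\sum_R\frac{n_R}{Np_R}v_{Rj},\qquad \hat z_k=\sum_R\frac{n_R}{Np_R}z_{Rk},\qquad \xi_k=\sum_{R\not\ni k}\frac{n_R}{Np_R}\Big(\sum_jA_{kj}v_{Rj}-z_{Rk}\Big).$$

Next, round each $\hat v_j$, independently and without bias, to an adjacent multiple $\tilde v_j$ of $1/N$. Return the model $c_i=\sum_tt\,\tilde v_{(i,t)}$.

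For $k\notin R_0$, consider six conditions:

1. $s_k\le\delta/16$;
2. $n_R=0$ for all $R\ni k$;
3. $\xi_k\le N^{-2}$;
4. $|\hat z_k-\sum_Rz_{Rk}|\le\delta/16$;
5. $\tilde v_j=0$ for all items oversized for $k$;
6. $|\sum_jA^\circ_{kj}(\tilde v_j-\hat v_j)|\le\delta/16$.

Under condition 2, $\xi_k$ is a sum of two non-negative terms:

$$\xi_k=\Big(\sum_jA^\circ_{kj}\hat v_j-\hat z_k\Big)+\sum_{j\text{ oversized for }k}\hat v_j.\tag{3}$$

So if all six conditions hold, then $\sum_ia_{ki}c_i=\sum_jA^\circ_{kj}\tilde v_j$ is within $\delta/4$ of the interval $[(1-\alpha)/4,(1+\alpha)/4]$. This is an $(\alpha+\delta)$-hit.

**4°. Counting the failures.** By Markov's inequality, the expected number of observations $k\notin R_0$ that violate one of conditions 1–3 is at most $(16/\delta+N+N^2)\Phi\le3N^2\Phi$.

Since $z_{Rk}\le p_R$, the variance of $\hat z_k$ is at most $1/N$. Thus condition 4 fails with probability at most $256/(N\delta^2)$.

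Now fix values $n_R$ for which conditions 2–4 hold. By (3), condition 5 fails with probability at most $N\xi_k\le1/N$. Also by (3), $\sum_jA^\circ_{kj}\hat v_j\le1$. The variance of $\tilde v_j$ is at most $\hat v_j/N$, so condition 6 fails with probability at most $256/(N\delta^2)$.

Altogether, the expected number of misses is at most

$$|R_0|+3N^2\Phi+\frac{513K}{N\delta^2}\le\frac{51N^2L^2K}{M}+\frac{\delta K}8\le\frac{\delta K}4 .$$

Markov's inequality completes the proof. ∎

**Proof of the Lemma.** Parts 1°–3° describe the algorithm, which knows neither $Z$ nor the numbers $t_i$. Parts 4°–8° analyze it.

A *kernel* is a non-negative array $q(k|i)$ with $\sum_kq(k|i)\le1$ for all $i$. It is *flat* if also $\sum_iq(k|i)\le n/C$ for all $k$. The *reverse* of a flat kernel is $q^*(i|k)=(C/n)\,q(k|i)$; its sum over $i$ is at most 1. A *list* is a finite family $(\mu_w)$ of non-negative vectors on $[n]$, each with sum at most 1.

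**1°. Removing overloaded observations.** Start with $Y=[K]$. Let $\Delta$ run through $K,K/2,K/4,\ldots$, down to the first value not exceeding $C/n$. There are at most $L$ stages.

At stage $\Delta$, let $\tau_i\in[0,\infty]$ be the largest number with $A_i(\tau_i,Y)\le2\Delta$. Remove from $Y$ every $k$ with $\sum_iA_{ki}(\tau_i)>2\Delta n/C$. Fewer than $C$ observations are removed. Denote the remaining set by $Y_\Delta$, and define a flat kernel by

$$q_\Delta(k|i)=\frac{A_{ki}(\tau_i)}{2\Delta}\ \text{ for }k\in Y_\Delta,\qquad q_\Delta(k|i)=0\ \text{ otherwise}.$$

All removed observations go into $R_0$. From now on, $Y$ is the set left after the last stage.

**2°. Filling a list.** Parts 2° and 3° are performed for every $\Delta$ and every power of two $\sigma\in[1,n]$. Put $D=C/\sigma$ and $\lambda=\lceil\log n\rceil$.

To *fill* a list $(\mu_w)$ means to build, for each $w$ and each $l\in\{0,\ldots,\lambda\}$, a kernel $q_{wl}$ subject to the capacity constraints

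$$\nu_{wl}(k)\stackrel{\rm def}{=}\sum_i\mu_w(i)\,q_{wl}(k|i)\le\frac1{2^lD}.\tag{4}$$

We start from zero and treat the features one at a time. For feature $i$ and $k\in Y$, we set $q_{wl}(k|i)$ to the smaller of $A_{ki}(\tau)/((M+1)D)$ and the largest value that the capacity constraints at $k$ still allow. Here $\tau\in[0,\infty]$ is the largest number for which these values have sum at most 1. By continuity, if $\tau<\infty$, the sum equals 1. For $k\notin Y$, the value stays zero.

Let $R_{wl}$ be the set of observations for which (4) is finally an equality. Since $\sum_k\nu_{wl}(k)\le1$, we have $|R_{wl}|\le2^lD$. We put $R_{wl}$ into $\mathcal R$.

**3°. Which lists are filled.** The initial list $X_0$ consists of the vectors $\mu_k=q_\Delta^*(\cdot|k)$, $k\in[K]$. A filled list $X$ produces two new lists.

- The *hair* list $X^h$ has indices $(w,l,k)$ with $\nu_{wl}(k)>0$, and vectors $\mu_w(i)\,q_{wl}(k|i)/\nu_{wl}(k)$.
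- The *backbone* list $X^b$ has indices $(w,l)$, and vectors $\sum_k\nu_{wl}(k)\,\bar q^{\,*}(i|k)$. Here $\bar q$ is a flat kernel attached to $X$.

For every list except $X_0$ and $X_0^h$, we take $\bar q=q_\Delta$. For these two *special* lists, we take

$$\bar q(k|i)=\frac1{\lambda+1}\sum_{w,l}\kappa(w|i)\,q_{wl}(k|i).$$

For $X_0$, the weights are $\kappa(w|i)=q_\Delta(w|i)$. For $X_0^h$, the weight of the index $(w,l,k)$ is $q_\Delta(w|i)\,q_{wl}(k|i)/(\lambda+1)$, with the kernels $q_{wl}$ of $X_0$. In both cases the weights have sum at most 1 for each $i$, so $\bar q$ is a kernel.

To make it flat, we fill each special list under the additional capacity constraints $\sum_i\bar q(k|i)\le n/C$, which are shared by all its pairs $(w,l)$. At most $C$ of these constraints become equalities. The corresponding observations go into $R_0$.

We fill all lists obtained from $X_0$ in at most four steps, and we add $\emptyset$ to $\mathcal R$. There are at most $L^2$ pairs $(\Delta,\sigma)$, so $|R_0|\le LC+2L^2C\le3L^2C$.

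The lists have polynomial size. Treating one feature requires solving one piecewise linear equation. This multiplies the common denominator of the current values by an integer whose length is polynomial in the size of the input and of the list being filled. Since the depth is four, the algorithm runs in polynomial time.

**4°. It suffices to find one good group of features.** Fix $Z$ and $t_i$ satisfying (1). The *class* of feature $i$ is the largest $\Delta$ with $A_i(t_i,Y_\Delta)>\Delta$. Features without a class receive $R(i)=\emptyset$, and together they contribute at most $C$ to (2). A feature of class $\Delta$ had $t_i\le\tau_i$ at stage $\Delta$, and therefore

$$A_{ki}(t_i)\le2\Delta\,q_\Delta(k|i)\quad\text{for }k\in Y_\Delta.\tag{5}$$

Suppose that $r\ge1$ features of class $\Delta$ are still unassigned. Let $\sigma$ be the power of two in $(r/4,r/2]$, or $\sigma=1$ if $r=1$. Let $S$ consist of the $\sigma$ features among them with the smallest values of $A_i(t_i,[K]\setminus Z)$. By (1),

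$$A_i(t_i,[K]\setminus Z)\le\frac{MC}{r-\sigma+1}\le MD\quad\text{for }i\in S.\tag{6}$$

Call $i\in S$ *cheap for $R$* if $A_i(t_i,Z\setminus(R_0\cup R))\le D$.

*Claim: for some $R\in\mathcal R$, the set $T$ of features that are cheap for $R$ is non-empty and satisfies $|R|\le D|T|$.*

Given the Claim, we assign $R$ to all of $T$. This adds at most $2D|T|\le8C|T|/r$ to (2). Repeating, we assign a whole class at cost at most $8C(1+\ln n)\le8LC$. The total is at most $3L^2C+C+8L^2C$, which proves (2).

Assume from now on that the Claim fails. Then no feature is cheap for $\emptyset$, so $Z\ne\emptyset$ and $D<2\Delta$. Also,

$$\text{fewer than }2^l\text{ features are cheap for }R_{wl}.\tag{7}$$

Put

$$g=\log\frac C{|Z|},\qquad f=\log\frac{2\Delta}D>0,\qquad \rho=\log\sigma-g=\log\frac{|Z|}D,\qquad \rho'=\log\frac n\sigma-g .$$

We write $x\lesssim y$ if $x\le y+O(\log(ML))$, with an absolute constant. We will prove that $g\lesssim\frac3{10}\log n$. This contradicts (1) once $\gamma_0$ is large enough.

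**5°. Measuring a list.** With each list $X=(\mu_w)$ we will associate a random pair $(I,W)$, where $I$ is uniform on $S$ and $W$ is an index of the list. Let $H$ denote entropy, and let $P(I|W)$ denote the conditional probability of the realized values. Define

$$d(X)=\log\sigma-H(I|W),\qquad e(X)=\mathbb E\log\frac{P(I|W)}{\mu_W(I)},\qquad m(X)=d(X)+e(X).$$

Informally, $d$ measures how small a part of $S$ the index $W$ points to, and $e$ measures how much this part is diluted in $\mu_W$. By Gibbs' inequality, $e\ge0$.

We need one general estimate. Let $J$ be a random element of $Z$, and let $q$ be a flat kernel with $P(J=k\,|\,I=i)\le2^\varphi q(k|i)$ for all $k$ and all $i\in S$. Bayes' formula gives

$$\mathbb E\log\frac{P(I|J)}{q^*(I|J)}\le\varphi+H(J)+\log\frac n{\sigma C}\le\varphi+\rho'.\tag{8}$$

For the initial list, given $I=i$, choose $W=k\in Z\cap Y_\Delta$ with probability proportional to $A_{ki}(t_i)$. The normalizing sum exceeds $D$, because $i$ is not cheap for $\emptyset$. It also exceeds $\Delta-MD$, by (6). Hence it is at least $\Delta/(M+1)$, and by (5),

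$$P(W=k\,|\,I=i)\le(M+1)\min\big(1/\Delta,\ 2q_\Delta(k|i)\big).\tag{9}$$

The first bound gives $d(X_0)=H(W)-H(W|I)\lesssim\log(|Z|/\Delta)\lesssim\rho-f$. The second, together with (8), gives $e(X_0)\lesssim\rho'$. Thus

$$m(X_0)\lesssim\rho+\rho'-f.\tag{10}$$

**6°. Choosing a random outlier.** Consider a filled list $X$ with its pair $(I,W)$, and write $d=d(X)$, $e=e(X)$.

Let $\Lambda$ be the largest $l\le\lambda$ for which $I$ is not cheap for $R_{Wl}$. It exists by (7) with $l=0$. For a given $W$, at most $2^{l+1}$ features have $\Lambda=l$. This follows from (7) if $l<\lambda$, and it is trivial if $l=\lambda$. So, for $V=(W,\Lambda)$,

$$H(I|V)\le\mathbb E\Lambda+1.\tag{11}$$

Conditioning on $V$ instead of $W$ increases $d$ and $e$ by at most $\log(\lambda+1)\le\log L$ each.

Given $I=i$ and $V=(w,l)$, put

$$\pi(k)=\min\big((M+1)D\,q_{wl}(k|i),\ A_{ki}(t_i)\big).$$

We check that $\sum_{k\in Z}\pi(k)\ge D$. Let $\tau$ be the number used for $i$ in building $q_{wl}$.

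- Suppose $\tau\ge t_i$. No capacity constraint at an observation $k\notin R_0\cup R_{wl}$ became an equality, so $\pi(k)=A_{ki}(t_i)$ for all such $k$. The bound follows because $i$ is not cheap.
- Suppose $\tau<t_i$. Then $\pi(k)=(M+1)D\,q_{wl}(k|i)$ for all $k$, and these numbers have sum $(M+1)D$. By (6), at most $MD$ of this sum lies outside $Z$.

Choose $J=k\in Z$ with probability proportional to $\pi(k)$. Using (5), we get

$$P(J=k\,|\,I=i,V)\le\min\big(1/D,\ (M+1)\,q_V(k|i),\ 2^fq_\Delta(k|i)\big).\tag{12}$$

It follows that

$$P(J=k\,|\,I=i)\le2^{\varphi(X)}\,\bar q(k|i),\tag{13}$$

where $\varphi(X)=f$ for non-special lists and $\varphi(X)=O(\log(ML))$ for special ones.

Indeed, for non-special lists this is the third bound in (12). For a special list it follows from the second bound, provided that $P(W=w\,|\,I=i)\le(ML)^{O(1)}\kappa(w|i)$. For $X_0$, this is (9). For $X_0^h$, whose random index will be the pair $(V,J)$ coming from $X_0$, it follows from (9) and the second bound in (12).

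**7°. The effect of one step.** Put

$$u=\log|Z|-H(J|V)\ge0,\qquad v=\mathbb E\log\frac{P(J|V)}{\nu_V(J)} .$$

By (4), $v\ge\mathbb E\Lambda+\log D-H(J|V)$. Since $\log\sigma+\log D-\log|Z|=g$, inequality (11) yields

$$g-d+u\lesssim v.\tag{14}$$

With the hair list we associate the feature $I$ and the index $(V,J)$. The first bound in (12) gives $H(J|I,V)\ge\log D$, so

$$H(I|V)-H(I|V,J)=H(J|V)-H(J|I,V)\le\rho-u .$$

The ratio in the definition of $e(X^h)$ equals

$$\frac{P(I|V)}{\mu_W(I)}\cdot\frac{P(J|I,V)}{q_V(J|I)}\cdot\frac{\nu_V(J)}{P(J|V)},$$

and the middle factor is at most $M+1$. Therefore

$$d(X^h)\lesssim d+\rho-u,\qquad e(X^h)\lesssim e-v.\tag{15}$$

Since $e(X^h)\ge0$, we obtain $v\lesssim e$. Together with (14), this shows that every filled list satisfies

$$g\lesssim m(X).\tag{16}$$

With the backbone list we associate the index $V$ and a new feature $I'$. It is drawn from the conditional distribution of $I$ given $J$, and, given $J$, it is independent of $V$. Then $I'$ is uniform on $S$. By the data processing inequality, $d(X^b)\le H(J)-H(J|V)\le u$. By the log-sum inequality,

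$$e(X^b)\le\mathbb E\log\frac{P(J|V)\,P(I'|J)}{\nu_V(J)\,\bar q^{\,*}(I'|J)} .$$

The pair $(I',J)$ has the same distribution as $(I,J)$. So (8) and (13) give

$$d(X^b)\le u,\qquad e(X^b)\le v+\rho'+\varphi(X).\tag{17}$$

**8°. Pairs of steps.** Combining (14), (15), and (17) with $u\ge0$ and $v\lesssim e$, we get, for every filled list,

$$m(X^h)\lesssim2d(X)+e(X)+\rho-g,$$

$$m(X^b)\lesssim d(X)+2e(X)+\rho'+\varphi(X)-g .$$

Apply the second inequality to $X^h$ and the first to $X^b$. With $d,e,u,v$ still referring to $X$, formulas (15) and (17) give

$$m\big((X^h)^b\big)\lesssim d+2e-u-2v+\rho+\rho'-g+\varphi(X^h),$$

$$m\big((X^b)^h\big)\lesssim2u+v+\rho+\rho'-g+\varphi(X).$$

Add these inequalities and use (14) in the form $u-v\lesssim d-g$. We conclude that one of the two lists, call it $X'$, satisfies

$$m(X')\lesssim m(X)+\rho+\rho'-\frac32g+\frac{\varphi(X)+\varphi(X^h)}2.\tag{18}$$

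Apply (18) first to $X_0$. Both $X_0$ and $X_0^h$ are special, so the last term is $O(\log(ML))$. Apply it again to the resulting list. Now the last term is $f$, and it cancels the term $-f$ in (10).

We arrive at a list $X''$ four steps from $X_0$. It has been filled, so (16) applies:

$$g\lesssim m(X'')\lesssim3(\rho+\rho')-3g=3\log n-9g .$$

Thus $g\lesssim\frac3{10}\log n$. This contradiction proves the Claim and the Lemma. ∎

*Comment.* We do not claim that the exponent $3/10$ is optimal. Also, "feasible" here means polynomial time: the constants and the degree of the polynomial are too large for direct practical use.

## 3 Application to the Boolean Case

**Definition 2.** *In* Red-Blue Set Cover*, we are given $n$ sets of red and blue elements. We must select sets that cover all blue elements and as few red elements as possible. In the* penalty version*, a blue element may stay uncovered at cost 1.*

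The penalty version is exactly the problem of finding a monotone disjunction of $n$ variables that misclassifies the fewest examples. The blue elements are the positive examples, and the red elements are the negative ones.

**Proposition 2.** *Both versions have randomized polynomial-time approximation algorithms with ratio $n^{3/10}(\log s)^{O(1)}$, where $s$ is the input length.*

**Proof.** Let $(a_{ki})$ be the incidence matrix of the $K$ red elements and the sets. Let $t$ be the indicator vector of an optimal selection, and let $Z$ be the set of red elements that it covers. If $Z=\emptyset$, it is optimal to select all sets without red elements.

Otherwise, take $M=1$ and $C=\lceil n^{3/10}(\log4nK)^{\gamma_0}|Z|\rceil$. If $C>K$, selecting all sets is good enough. If $C\le K$, then (1) holds. The algorithm tries both trivial selections and all $C\in[K]$.

For each $C$, build a rooted tree. The root has a child for each $R\in\mathcal R$, joined by an edge of cost $|R|$. This child has a leaf for each set $i$, joined by an edge whose cost is the number of red elements of $i$ outside $R_0\cup R$. Each blue element defines a group, consisting of the leaves whose sets contain it. In the penalty version, the group also has a private leaf joined to the root at cost 1.

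By (2), some subtree containing the root meets all groups at cost at most $12L^2C$ plus the optimal penalty. Conversely, every such subtree gives a selection whose cost exceeds that of the subtree by at most $|R_0|\le3L^2C$. The algorithm of [8] for the group Steiner problem on trees finds such a subtree within a factor $O(\log^2s)$ of the minimum cost. ∎

## 4 Why Non-Negativity and Slack Are Needed

**Proposition 3.** *Fix rational $\alpha,\delta,\varepsilon\in(0,1)$. Even when all $x_{ik}>0$, it is NP-hard to distinguish between the two cases in each of the following pairs.*

(a) *Some model, with coefficients of arbitrary signs, predicts all but a fraction $n^{-1+\varepsilon}$ of the observations exactly; or every model $\alpha$-hits at most a fraction $\delta$.*

(b) *Some non-negative model $\alpha$-hits all but a fraction $n^{-1+\varepsilon}$ of the observations; or every model $\alpha$-hits at most a fraction $(1+\delta)/2$.*

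Part (a) holds for every $\alpha$, so slack does not help when the signs are arbitrary. Part (b) shows that non-negativity does not help without slack.

**Proof.** Put $\theta=\varepsilon/4$. Hair and Sahai [9, Theorem 1.6] proved that the following problem is NP-hard. Given an integer matrix $G$ with $N$ columns and a positive integer $r$, decide whether $Gz=0$ has a non-zero real solution with at most $r$ non-zero entries, or every non-zero solution has more than $N^{1-\theta}r$ of them.

If $r\ge N^\theta$, a rank computation decides this. So we may assume that $r<N^\theta$, and also that $N$ is large.

**1°. Linear tests.** Choose rational coordinates $c\in\mathbb R^n$ on the space of pairs $(z_0,z)$ with $z_0\in\mathbb R$ and $Gz=0$, so that $z_0$ is one of the coordinates. Here $n\le N+1$.

Take a prime $p\in[N^{1-2\theta},2N^{1-2\theta}]$ and distinct points $Q_1,\ldots,Q_N\in\mathbb F_p^2$. For each $u\in\mathbb F_p^2$, $w\in\mathbb F_p$, and $s\in[N^2]$, form the linear function

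$$z_0+\sum_{i:\ u\cdot Q_i=w}s^iz_i .$$

Denote these functions by $b_1(c),\ldots,b_K(c)$. For random $(u,w)$, the events $u\cdot Q_i=w$ are pairwise independent and have probability $1/p$.

In the first case, take a sparsest non-zero solution $z$, with $z_0=0$. All but a fraction $r/p\le n^{-1+\varepsilon}$ of the functions vanish on it. This $z$ can be scaled to an integer vector whose entries are bounded by the minors of $G$. Hence $b_0(c)=\sum_{i\ge1}\Theta^iz_i$ does not vanish on it, for a computable integer $\Theta$ of polynomial length. Rescale it so that $b_0(c)=1$.

In the second case, Chebyshev's inequality and the bound on the number of roots of a polynomial show that at most a fraction $2N^{-\theta}+1/N\le\delta/2$ of the functions vanish on any $c\ne0$.

**2°. The observations.** Let observation $k$ have $y_k=1$ and prediction $b_0(c)+U^kb_k(c)$, where $U$ is chosen below. In the first case, the model just described has the accuracy required in (a).

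By Cramer's rule, we can compute an integer $\Gamma\ge1$ of polynomial length with two properties:

- $|b_k(c)|\le\Gamma\|c\|_\infty$ for all $k\ge0$;
- $\|c\|_\infty\le\Gamma\max_{k\in F}|b_k(c)|$ whenever the functions $b_k$, $k\in F$, have no common zero other than $0$.

Take an integer $U>8\Gamma^2/(1-\alpha)$.

Suppose that, in the second case, a model $c$ has more than $\delta K$ hits. Let $k_0$ be the first of them, and let $F$ consist of the others. Then $|F|>\delta K/2$, so the second property applies.

For $k\in F$, we have $|b_k(c)|\le(2+\Gamma\|c\|_\infty)U^{-k_0-1}$. It follows that $\|c\|_\infty\le4\Gamma U^{-k_0-1}$. The prediction for $k_0$ is then at most $8\Gamma^2/U<1-\alpha$, a contradiction.

The feature corresponding to $z_0$ takes the positive values $U^k$. Adding a large multiple of it to every other feature makes all the data positive and does not change the set of possible predictions. This proves (a).

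**3°. Non-negative coefficients.** In the first case, the accurate model can be chosen with all $|c_i|\le B$, for a computable $B$ of polynomial length. Put $y_k'=1+B\sum_ix_{ik}$. A model fits $y'_k$ exactly if and only if subtracting $B$ from each coefficient gives a model that fits $y_k$ exactly.

As in [4], replace each observation by two, with features $(1+\alpha)x_{ik}$ and $(1-\alpha)x_{ik}$ and with the same value $y_k'$. Both are $\alpha$-hit if and only if $\sum_ic_ix_{ik}=y_k'$.

In the first case, the shifted model is non-negative and hits all but a fraction $n^{-1+\varepsilon}$ of the new observations. In the second case, every model hits at most $K+\delta K$ of these $2K$ observations. This proves (b). ∎
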